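\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,enumitem}
\usepackage[numbers]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\bw}{\bm{w}}\newcommand{\bv}{\bm{v}}\newcommand{\bb}{\bm{b}}
\newcommand{\mm}{\bm{m}}\newcommand{\bg}{\bm{g}}\newcommand{\bs}{\bm{s}}
\newcommand{\bu}{\bm{u}}\newcommand{\bx}{\bm{x}}\newcommand{\by}{\bm{y}}
\newcommand{\bz}{\bm{z}}\newcommand{\bc}{\bm{c}}\newcommand{\be}{\bm{e}}
\newcommand{\bd}{\bm{d}}\newcommand{\bk}{\bm{k}}\newcommand{\bq}{\bm{q}}
\newcommand{\cT}{\mathcal{T}}\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}\newcommand{\cZ}{\mathcal{Z}}

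\title{What Gradient Differences Learn: a Rigorous Central Flow\\
for AGD at the Edge of Stability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The AGD optimizer builds a diagonal preconditioner from differences of
successive momenta, and a floor $\delta$ switches each coordinate between SGD
and adaptive updates. We determine what this preconditioner learns about the
Hessian. Near a valley of a smooth non-convex loss, with effective step sizes
of order one, full-batch AGD converges as $\beta_2\to1$ to the solutions of a
differential system with a semidefinite complementarity constraint. Any number
of directions may be at the edge of stability. Along bounded solutions, the
rescaled preconditioner approaches the diagonal matrix of least trace that
dominates both the Hessian and the floor. This Max-Cut type semidefinite program
decides which coordinates take SGD steps, and its value times $\alpha^2/32$ is
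an implicit penalty on the loss, where $\alpha$ is the learning rate. The only
randomness is a gradient perturbation that may be as small as
$\exp(-o(1/(1-\beta_2)))$. The conclusion is false for perturbations of size
$\exp(-c/(1-\beta_2))$. The result also covers Adam and RMSProp with a floor,
and gradient descent with or without momentum. In this regime it therefore
proves the central flows that Cohen et al.\ derived heuristically.
\end{abstract}

\section{Introduction}

Suppose that a smooth loss $F$ on $\R^n$ is minimized by the iteration
\begin{equation}
 \bw_{t+1}=\bw_t-\alpha B_t^{-1}\mm_t ,
 \label{eq:general}
\end{equation}
where $\mm_t$ averages past gradients and $B_t$ is diagonal. In the AGD
optimizer of Yue et al.~\cite{agd}, $B_t$ is the larger of a constant $\delta$
and a running root mean square of $\mm_t-\mm_{t-1}$. Two ideas motivate this
choice. Differences of gradients are Hessian--vector products, so $B_t$ should
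carry information about the Hessian. The floor should let each coordinate choose
between SGD and an adaptive step.

The convergence analysis in \cite{agd} does not test either idea. It assumes
that the running average never decreases, and otherwise uses only upper and
lower bounds on it. Three questions remain. Which function of the Hessian does
$B_t$ compute? Which coordinates switch? Which minima are selected?

The difficulty is that AGD does not settle down. If the iterates move smoothly
and slowly, the differences are small, so $B_t$ decays and the steps grow.
Unless the floor intervenes, the iteration becomes unstable. The resulting
oscillation raises $B_t$ and also changes the Hessian. Several directions can be
unstable together, and then the oscillation has no known description. For
gradient descent and RMSProp, Cohen et al.~\cite{central} proposed
\emph{central flows} to model its average effect. These flows agree well with
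experiments, but their derivation is heuristic.

\begin{table}[t]
\centering
\caption{The limits proved in this paper. Here $\kappa=2(1+\beta_1)/(1-\beta_1)$,
$H$ is the Hessian, and $\Lambda^\star(H)$ and $R(H)$ are the solution and the
value of program~\eqref{eq:sdp}.}
\label{tab:limits}
\begin{tabular}{lll}
\toprule
\textbf{Optimizer} & \textbf{Long-run step sizes $\alpha B_t^{-1}$} & \textbf{Effect of curvature}\\
\midrule
Gradient descent, momentum & $\eta I$ (fixed) & constraint $H\preceq(\kappa/\eta)I$\\
Adam, RMSProp (with a floor) & $\kappa\Lambda^\star(H)^{-1}$ & penalty $\alpha^2R(H)/(2\kappa^2)$\\
AGD & $\kappa\Lambda^\star(H)^{-1}$ & penalty $\alpha^2R(H)/32$\\
\bottomrule
\end{tabular}
\end{table}

In this paper we prove a central flow for AGD, and use it to answer the three
questions for full-batch training along a valley. Table~\ref{tab:limits} lists
the answers. The contributions are the following.
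\begin{itemize}[leftmargin=12pt]
\item We prove that the parameters and the preconditioner converge jointly to
the solutions of an explicit flow (Theorem~\ref{th:limit}). No eigenvalue is
assumed simple, and nothing is assumed about the oscillation. The theorem yields
the corresponding limits for gradient descent, momentum, RMSProp and Adam
(Corollaries~\ref{co:gd} and~\ref{co:adam}).
\item We show that the flow solves a semidefinite program in the full Hessian,
that the switch is the complementary slackness condition of this program, and
that its value is the implicit regularizer (Theorem~\ref{th:flow}).
\item We identify the amount of perturbation that the limit requires: every
subexponentially small amount suffices, and an exponentially small amount does
not (Theorem~\ref{th:sharp}).
\end{itemize}

\subsection*{Notation}
Vectors are bold. Squares, roots and maxima of vectors are taken entry by entry.
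We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\Lambda_i$ for the
entries of a diagonal matrix $\Lambda$, and $\diag Z$ for the vector of diagonal
entries of $Z$. Throughout, $H(\bw)=\nabla^2f(\bw)$, and $\nabla\ip ZH$ is the
gradient of $\bw\mapsto\tr(ZH(\bw))$ with $Z$ held fixed. The gradient along a
submanifold $\Gamma$ is $\nabla_\Gamma$. We set
\[
 \beta=\beta_1\in[0,1),\qquad \eps=1-\beta_2,\qquad
 \kappa=\frac{2(1+\beta)}{1-\beta},\qquad \omega=\frac{\eps}{\alpha^2}.
\]

\section{Related work}

AdaBelief~\cite{adabelief} and AdaGrad-Diff~\cite{adagraddiff} also precondition
with differences, and AdaBound~\cite{adabound} clips the preconditioner of
Adam~\cite{adam}. The least trace of a diagonal majorant of the Hessian appears
as a smoothness constant in convergence rates for adaptive
methods~\cite{xie,kovalev}. Such rates do not identify the preconditioner.

The edge of stability was documented for gradient descent in \cite{eos} and for
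adaptive methods in \cite{aeos}. The closest work is that of Cohen et
al.~\cite{central}. The form of our flow is theirs, including the matrix
multiplier and its complementarity condition. So is the observation that the
stationary preconditioner of RMSProp reduces, when a gradient term is
negligible, to the dual of the Max-Cut relaxation~\cite{gw}. Our main
contribution is the convergence proof.

Rigorous results of this kind have concerned one unstable direction. Damian et
al.~\cite{selfstab} relate gradient descent to a sharpness-constrained
trajectory when one eigenvalue is unstable. Arora et al.~\cite{alp} derive a
flow for normalized gradient descent along a manifold of minima, using a gap
below the top eigenvalue and, as we do, tiny perturbations. When gradient noise
dominates and the step size is far inside the stable range, limits along a
manifold of minima are known for SGD~\cite{lwa} and Adam~\cite{lwl}; see also
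\cite{katz}. Our loss model is a form of the river valley picture
of~\cite{river}. We also recall a formal multiple-scale derivation of the
gradient descent flow in this scaling, due to R.~Berthier, but have not been
able to verify the reference.

Two further ideas are borrowed. Lemma~\ref{le:unstable} uses the coupling by
which Jin et al.~\cite{jin} show that the trapped region near a saddle is thin.
Theorem~\ref{th:sharp} is an instance of delayed loss of
stability~\cite{neishtadt}, which noise is known to suppress~\cite{bg}.

\section{Algorithm}

\subsection{Details of the iteration and its limit}

We take $F=f+\eps h$. The function $f$ has a manifold $\Gamma$ of minima, which
is the bottom of the valley, and $\eps h$ tilts it. The case $h=0$ is allowed.
We omit the bias-correction factors of \cite{agd}, which tend to one as training
proceeds. With a perturbation $\bm\xi_t$ of the gradient, AGD reads
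\begin{gather*}
 \bg_t=\nabla f(\bw_t)+\eps\nabla h(\bw_t)+\bm\xi_t,\qquad
 \mm_t=\beta\mm_{t-1}+(1-\beta)\bg_t,\qquad \bs_t=\mm_t-\mm_{t-1},\\
 \bb_t=(1-\eps)\bb_{t-1}+\eps\bs_t^2,\qquad
 \bw_{t+1}=\bw_t-\alpha\,\mm_t/\max(\sqrt{\bb_t},\delta).
\end{gather*}
Put $\bv_t=\kappa^2\bb_t/\alpha^2$ and $\lambda=\kappa\delta/\alpha$. Let
$\Lambda(\bv)$ be the diagonal matrix with entries $\max(\sqrt{v_i},\lambda)$,
and let $\Lambda_t=\Lambda(\bv_t)$. The second line becomes
\begin{equation}
 \bv_t=(1-\eps)\bv_{t-1}+\omega\kappa^2\bs_t^2,\qquad
 \bw_{t+1}=\bw_t-\kappa\Lambda_t^{-1}\mm_t .
 \label{eq:agd}
\end{equation}
We keep $\lambda$ fixed, and $\Lambda_t$ will stay bounded. Thus the step sizes
$\kappa/\Lambda_{t,i}$ do not tend to zero.

If $\Lambda$ and $H$ are frozen, an eigenvalue $\nu$ of $H\Lambda^{-1}$
contributes the characteristic polynomial
\begin{equation}
 \chi_\nu(z)=z^2-(1+\beta)(1-2\nu)z+\beta .
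 \label{eq:chi}
\end{equation}
Its roots lie in the open unit disc for $0<\nu<1$. They are $-1$ and $-\beta$
for $\nu=1$, and one of them is less than $-1$ for $\nu>1$. We therefore call
$(\bw,\bv)\in\Gamma\times\R^n_{\ge0}$ \emph{stable} if
$\Lambda(\bv)\succeq H(\bw)$.

\subparagraph{Gradient difference}
An oscillation $\pm\bx$ of period two produces $\bs_t=\pm4\Lambda\bx/\kappa$,
while steady motion along the valley produces no difference. The oscillation
also adds $\frac12\nabla\ip{\bx\bx^T}{H}$ to the mean gradient. Write
$\alpha^2Z/16$ for the average of $\bx\bx^T$, and put $a=\alpha^2/(32\eps)$.
In the time $\tau=\eps t$, these observations suggest the system
\begin{subequations}\label{eq:flow}
\begin{align}
 \dot\bw&=-\kappa P\,\bigl(\nabla h+a\nabla\ip ZH\bigr),\qquad \bw\in\Gamma,
 \label{eq:flow-w}\\
 \dot\bv&=-\bv+\Lambda^2\diag Z,\label{eq:flow-v}\\
 Z&\succeq0,\qquad \Lambda-H\succeq0,\qquad (\Lambda-H)Z=0.\label{eq:flow-c}
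\end{align}
\end{subequations}
Here $\Lambda=\Lambda(\bv)$, $H=H(\bw)$ and $P=J(J^T\Lambda J)^{-1}J^T$, where
the columns of $J$ are a basis of $T_{\bw}\Gamma$. A \emph{solution} is a
locally Lipschitz curve $(\bw,\bv)$ that satisfies \eqref{eq:flow} almost
everywhere for some measurable $Z$.

\subparagraph{Auto switch}
The equilibria of \eqref{eq:flow-v} and \eqref{eq:flow-c} are described by the
dual pair of programs
\begin{equation}
\begin{aligned}
 R(H)&=\min\{\tr\Lambda:\ \Lambda\text{ diagonal},\ \Lambda\succeq H,\
 \Lambda\succeq\lambda I\}\\
 &=\max\{n\lambda+\ip Z{H-\lambda I}:\ Z\succeq0,\ Z_{ii}\le1\text{ for all }i\}.
\end{aligned}
\label{eq:sdp}
\end{equation}
Both are strictly feasible. A feasible pair is therefore optimal exactly when
\begin{equation}
 (\Lambda-H)Z=0,\qquad Z_{ii}=1\ \text{ whenever }\Lambda_i>\lambda .
 \label{eq:kkt}
\end{equation}
The minimizer $\Lambda^\star(H)$ is unique (Lemma~\ref{le:sdp}). At this
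minimizer, coordinate $i$ has the SGD step size $\alpha/\delta$ if and only if
its floor constraint is active.

For example, let $H=\bu\bu^T$ with $\|\bu\|^2>\lambda$. Then
$\Lambda_i^\star=\max(\lambda,c|u_i|)$, with $c$ determined by
$\sum_iu_i^2/\Lambda^\star_i=1$. The adaptive entries are proportional to
$\sqrt{H_{ii}}$, and the remaining coordinates use SGD. For
$H=I-\frac13\bm1\bm1^T$ in $\R^3$ and $\lambda<1$, the only optimal $Z$ is
$\frac32H$, of rank two. Optimal multipliers for all nearby Hessians have rank at
least two. Multiple unstable directions thus cannot be excluded by genericity.

\subsection{Comparison with other optimizers}

\subparagraph{Comparison with momentum}
While all coordinates are on the floor, AGD is gradient descent with momentum.
Stability is then maintained only by moving to flatter points. Once a coordinate
leaves the floor, its step size responds as well. The flow contains both
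mechanisms.

\subparagraph{Comparison with Adam}
Adam accumulates $\bg_t^2$, which includes the slope of the valley. When that
slope is comparable to $\alpha$, it slows Adam down even without curvature. For
instance, take $f=0$, $h$ linear and $\alpha=\eps$. Adam's $\bv$ then relaxes to
$\kappa^2(\nabla h)^2$, whereas that of AGD relaxes to zero.
Theorem~\ref{th:limit} includes the range $\alpha\asymp\eps$ for AGD, and
Corollary~\ref{co:adam} must exclude it for Adam.

\section{Theoretical analysis}

In all limits $\eps\to0$, while $n,f,h,\beta$ and $\lambda>0$ are fixed.

\begin{theorem}[Convergence to the central flow]\label{th:limit}
Assume the following.
\begin{enumerate}[leftmargin=16pt]
\item $f$ and $h$ are $C^\infty$, and $\Gamma$ is a smooth embedded submanifold
on which $\nabla f=0$, $H\succeq0$ and $\ker H(\bw)=T_{\bw}\Gamma$.
\item $\alpha^2/(32\eps)\to a\in[0,\infty)$ and $\eps=O(\alpha)$.
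\item If $\bw\in\Gamma$, $0\ne Z\succeq0$ and $H(\bw)Z=\lambda Z$, then
$a\nabla_\Gamma\ip ZH\neq0$ at $\bw$.
\item The $\bm\xi_t$ are independent. Uniformly in $t$, they satisfy
$\|\bm\xi_t\|\le\sigma=o(\eps)$ and have densities bounded by $\exp(o(1/\eps))$.
\item The initial state is deterministic, $(\bw_1,\bv_0)$ tends to a stable point
$(\bw^\circ,\bv^\circ)$, and $\dist(\bw_1,\Gamma)+\|\mm_0\|=o(\alpha/\sqrt\eps)$.
\end{enumerate}
Let $T>0$ and a compact set $K\subset\Gamma$ be such that no solution of
\eqref{eq:flow} from $(\bw^\circ,\bv^\circ)$ has $\bw$ leave $K$ by time $T$.
Then the set $\mathcal F$ of such solutions on $[0,T]$ is nonempty, and
\[
 \inf_{(\bw,\bv)\in\mathcal F}\ \max_{1\le t\le T/\eps}
 \bigl(\|\bw_t-\bw(\eps t)\|+\|\bv_t-\bv(\eps t)\|\bigr)\longrightarrow0
 \quad\text{in probability.}
\]
\end{theorem}

Appendix~\ref{ap:limit} contains the proof. We comment on three of the
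hypotheses. First, if $a>0$, assumption~3 holds for almost every $\lambda$,
whatever $f$ is (Lemma~\ref{le:sdp}). If $a=0$, it says that $\lambda$ is not an
eigenvalue of $H$ on $\Gamma$. Second, assumption~4 holds for the uniform law on
a ball of radius $\sigma=o(\eps)$ with $\eps\log(1/\sigma)\to0$, such as
$\sigma=\exp(-\eps^{-0.99})$. Third, $K$ exists for every $T$ if $\Gamma$ is
closed and $\nabla h$ is bounded on it. Indeed, \eqref{eq:energy} below gives
\[
 \frac\lambda\kappa\int\|\dot\bw\|^2\le a\tr\Lambda(\bv^\circ)
 +\sup_\Gamma\|\nabla h\|\int\|\dot\bw\|,
\]
which bounds the length of the curve up to time $T$.

The proof does not compute an invariant measure for the oscillation. It shows
that an unstable preconditioner cannot persist unless oscillations appear, and
that oscillations cannot concentrate in a burst. The second fact comes from an
energy identity. In it, the responses of the preconditioner and of the Hessian
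combine into a quadratic form that is positive on the relevant cone of
covariances. These two facts force \eqref{eq:flow}, however irregular the
oscillation is.

\begin{theorem}[What the flow computes]\label{th:flow}
Under assumptions 1 and 3, every solution of \eqref{eq:flow} satisfies
\begin{equation}
 \frac{d}{d\tau}\bigl(h(\bw)+a\tr\Lambda\bigr)
 =-\frac1\kappa\dot\bw^T\Lambda\dot\bw-2a\sum_i\frac{\dot\Lambda_i^2}{\Lambda_i}
 \label{eq:energy}
\end{equation}
almost everywhere. Moreover:
\begin{enumerate}[label=(\roman*),leftmargin=22pt]
\item If a solution is defined for all $\tau\ge0$ and $\bw$ stays in a compact
subset of $\Gamma$, then
\[
 \Lambda(\bv(\tau))-\Lambda^\star(H(\bw(\tau)))\to0\qquad(\tau\to\infty).
\]
Every limit point of $\bw$ is stationary for $h+aR(H)$ on $\Gamma$. That is,
$\nabla_\Gamma(h+a\ip ZH)=0$ there for some maximizer $Z$ in \eqref{eq:sdp}.
\item If $H$ is constant on $\Gamma$, then $0\le\tr\Lambda-R(H)\le C/\tau$, with
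$C$ depending only on $H$, $\lambda$ and $\bv(0)$.
\item If $a>0$, two solutions with the same initial point have the same
$(\bw,\Lambda)$ for as long as neither has a coordinate with $v_i=\lambda^2$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{ap:flow}. By Danskin's theorem, the notion in (i)
is Clarke stationarity. Multiplying by $\eps$ expresses the objective in the
original units as $F+\frac{\alpha^2}{32}R(\nabla^2f)$ on $\Gamma$. The
coefficient does not depend on the momentum. The penalty is constant where
$H\preceq\lambda I$, so the floor determines the curvature at which it begins to
act. We do not prove uniqueness across switching times or for $a=0$, which is
why Theorem~\ref{th:limit} refers to the set of solutions.

Two corollaries follow. Both are proved in Appendix~\ref{ap:cor}.

\begin{corollary}[Gradient descent and momentum]\label{co:gd}
Let $\bw_{t+1}=\bw_t-\eta\mm_t$ with $\eta$ fixed. Suppose that assumptions 1
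and 4 hold, that $\Gamma$ is closed, and that $\nabla h$ is bounded on $\Gamma$.
Then the following holds for almost every $\eta>0$. If $\mm_0\to0$ and
$\bw_1\to\bw^\circ\in\Gamma$ with $H(\bw^\circ)\preceq(\kappa/\eta)I$, the
iterates converge in probability, uniformly for $\eps t$ in bounded intervals,
to the unique locally Lipschitz curve in $\Gamma$ from $\bw^\circ$ with
\begin{equation}
 \dot\bw=-\eta\nabla_\Gamma\bigl(h+\tfrac12\ip\Sigma H\bigr),\qquad
 \Sigma\succeq0,\quad \tfrac\kappa\eta I-H\succeq0,\quad
 \bigl(\tfrac\kappa\eta I-H\bigr)\Sigma=0 .
 \label{eq:gdflow}
\end{equation}
\end{corollary}

For $\beta=0$ this is gradient flow constrained to sharpness at most $2/\eta$,
with any number of eigenvalues at the bound.

\begin{corollary}[Adam and RMSProp]\label{co:adam}
Replace $\bs_t^2$ by $\bg_t^2$ in the update of $\bb_t$. Let $\alpha'$ be the
learning rate, and set $\bv_t=\kappa^2\bb_t/\alpha'^2$,
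$\lambda=\kappa\delta/\alpha'$ and $\alpha=4\alpha'/\kappa$. If in addition
$\eps=o(\alpha)$, Theorem~\ref{th:limit} holds for this method.
\end{corollary}

Finally, the size of the perturbation cannot be lowered further.

\begin{theorem}[Necessity of the perturbation]\label{th:sharp}
Let $n=1$, $f(w)=w^2/2$, $h=0$, $\beta=0$, $\lambda=1/2$, $v_0=4$, $m_0=0$ and
$w_1=O(\alpha)$, with $\alpha$ as in assumption~2. Suppose that
$|\xi_t|\le e^{-c/\eps}$ for some $c>0$. Then there is $\vartheta>0$ such that
$v_t-4e^{-\eps t}\to0$ uniformly for $\eps t\le\log4+\vartheta$. Every solution
of \eqref{eq:flow} has $v\ge1$, so the conclusion of Theorem~\ref{th:limit}
fails.
\end{theorem}

The proof is in Appendix~\ref{ap:sharp}.

\section{Conclusion}

In the regime studied here, gradient differences do learn from the Hessian. They
find its diagonal majorant of least trace, which depends on the off-diagonal
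entries as well. The switch enters the same program as a constraint, and the
value of the program determines which points of the valley are stationary. The
proof also justifies central flows with several unstable directions. The results
are asymptotic in fixed dimension, and concern a smooth valley and a stable
initial state. Rates of convergence to the flow, and uniqueness of the flow
across switches, remain open.

\appendix
\section*{Appendix}

\section{Lemmas on the program and the flow}

\begin{lemma}\label{le:sdp}
The minimizer in \eqref{eq:sdp} is unique. If assumption~1 holds and $a>0$, then
assumption~3 holds for almost every $\lambda$.
\end{lemma}
\begin{proof}
Let $\Lambda,\Lambda'$ be minimizers and $Z$ a maximizer. By \eqref{eq:kkt},
$(\Lambda_i-\Lambda_i')Z_{ii}=0$. If $\Lambda_i\ne\Lambda'_i$, one of them
exceeds $\lambda$, so $Z_{ii}=1$, a contradiction.

Suppose that assumption~3 fails at $(\bw,Z)$. Scale $Z$ so that $Z=UU^T$ with
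$U\in\R^{n\times n}$ and $\|U\|=1$. Then $H(\bw)U=\lambda U$. Hence $(\bw,U)$ is a
critical point, with value $\lambda$, of the smooth function $\tr(U^TH(\bw)U)$ on
the product of $\Gamma$ and the unit sphere. Sard's theorem applies.
\end{proof}

We use assumption~3 through the following consequence. Let $\bw\in\Gamma$,
$\Lambda=\Lambda(\bv)$, $0\ne Z\succeq0$ and $(\Lambda-H)Z=0$. Then
\begin{equation}
 Z_{ii}>0\ \text{ for some $i$ with }\Lambda_i>\lambda,
 \qquad\text{or}\qquad a\nabla_\Gamma\ip ZH\ne0 .
 \label{eq:cq}
\end{equation}
Indeed, if the first alternative fails, the rows of $Z$ with $\Lambda_i>\lambda$
vanish, and so $HZ=\Lambda Z=\lambda Z$.

The next lemma allows a change of time. Solutions correspond to $j=1$.

\begin{lemma}\label{le:mult}
Let $(\bw,\bv)$ be a Lipschitz curve in a compact subset of
$\Gamma\times\R^n_{\ge0}$. Suppose that almost everywhere \eqref{eq:flow-c} holds
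and, for a scalar function $j\ge0$,
\begin{equation}
 \dot\bw=-\kappa P(j\nabla h+a\nabla\ip ZH),\qquad
 \dot\bv=-j\bv+\Lambda^2\diag Z .
 \label{eq:homog}
\end{equation}
Then almost everywhere
\begin{equation}
 \ip Z{\dot\Lambda-\dot H}=0,\qquad
 \dot\Lambda_i=\tfrac12\Lambda_i(Z_{ii}-j)\,\bm1\{\Lambda_i>\lambda\},
 \label{eq:tangent}
\end{equation}
and $\|Z\|\le Cj$, where $C$ depends only on the compact set and the fixed data.
\end{lemma}
\begin{proof}
Fix an interior time at which the equations hold and $\Lambda$ is differentiable.
With $Z$ frozen at that time, $\ip Z{\Lambda-H}$ is nonnegative along the curve
and vanishes at that time. Its derivative is therefore zero. Similarly
$\dot\Lambda_i=0$ if $\Lambda_i=\lambda$, while $v_i=\Lambda_i^2$ nearby if
$\Lambda_i>\lambda$. This proves \eqref{eq:tangent}. Substituting
\eqref{eq:homog} into its first identity gives
\[
 \frac12\sum_{\Lambda_i>\lambda}\Lambda_iZ_{ii}^2
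 +\kappa a\,(\nabla\ip ZH)^TP\,\nabla\ip ZH\le Cj\|Z\| .
\]
The left side is lower semicontinuous in $(\bw,\bv,Z)$. By \eqref{eq:cq} it is
positive on the compact set of triples satisfying \eqref{eq:flow-c} and
$\|Z\|=1$. By homogeneity it is at least $c\|Z\|^2$.
\end{proof}

\begin{lemma}\label{le:D}
Let $\Lambda'\succeq\lambda I$ be a constant diagonal matrix with
$\Lambda'\succeq H(\bw(\tau))$ along a solution. Define
\[
 D(\bv)=\sum_i\int_{(\Lambda_i')^2}^{v_i}
 \frac{\max(\sqrt u,\lambda)-\Lambda_i'}{\max(u,\lambda^2)}\,du .
\]
Then $D$ is nonnegative and coercive on $\R^n_{\ge0}$, it vanishes exactly when
$\Lambda(\bv)=\Lambda'$, and $\dot D\le\tr\Lambda'-\tr\Lambda$. In particular, if
$\bw$ stays in a compact set $K$, then $\bv$ is bounded in terms of $K$ and
$\bv(0)$, uniformly in time.
\end{lemma}
\begin{proof}
The first three properties follow from the sign and growth of the integrand. By
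\eqref{eq:flow-v} and \eqref{eq:flow-c},
\[
 \dot D=\ip Z{H-\Lambda'}+\sum_i(\Lambda'_i-\Lambda_i)\frac{v_i}{\Lambda_i^2}.
\]
The first term is nonpositive. The ratio $v_i/\Lambda_i^2$ is at most one, and it
is smaller only when $\Lambda_i=\lambda\le\Lambda_i'$. This proves the
inequality. For the last claim take a large multiple of $I$ as $\Lambda'$. Then
$\dot D<0$ whenever $D$ is large.
\end{proof}

\section{Proof of Theorem~\ref{th:limit}}\label{ap:limit}

Define
\[
 p_t=\|\mm_t\|+\|\mm_{t-1}\|+\alpha,\qquad
 \bz_t=\kappa\Lambda_t^{-1}\bs_t/\alpha .
\]
The \emph{mass} of a set of times is $\omega\sum p_t^2$. By assumption~2,
$\omega$ is bounded below, and
\[
 \eps\le Cp_t,\qquad p_t^2+\eps\le C\omega p_t^2 .
\]
Let $H_t$ be the average of $H$ over the segment $[\bw_t,\bw_{t+1}]$. Subtract two
consecutive momentum updates and use $(1-\beta)\kappa=2(1+\beta)$. While $\bw_t$
and $\mm_t$ are bounded, this gives
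\begin{equation}
 \mm_{t+1}+\beta\mm_{t-1}=(1+\beta)(I-2H_t\Lambda_t^{-1})\mm_t+o(1)p_t .
 \label{eq:second}
\end{equation}
In particular $p_{t+1}\le Cp_t$. Also $\|\nabla f(\bw_t)\|\le Cp_t$, because
\begin{equation}
 \bg_t=\mm_t+\frac\beta{1-\beta}(\mm_t-\mm_{t-1}).
 \label{eq:g}
\end{equation}

A \emph{quiet start} at $(\bar\bw,\bar\bv)\in\Gamma\times\R^n_{\ge0}$ is a choice
of times $t_0$, along a sequence $\eps\to0$, with $\omega p_{t_0}^2\to0$ and
$(\bw_{t_0},\bv_{t_0})\to(\bar\bw,\bar\bv)$. A \emph{$\theta$-window} is an
interval $[t_0,t_1]$ of mass at most $\theta$ that begins at a quiet start. For
such a window put
\[
 \rho=\theta+\max_{t_0\le t\le t_1}\sqrt\omega\,p_t\ \le\ 2\sqrt\theta .
\]
Statements about windows are deterministic. They hold for $\theta$ sufficiently
small, and then for $\eps$ sufficiently small depending on $\theta$. Their
constants may depend on $(\bar\bw,\bar\bv)$, but not on $\theta$ or $\eps$. Thus
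any $o(1)$ term may be absorbed into $O(\theta^3)$.

\paragraph{Local coordinates.}
In Lemmas~\ref{le:slow}, \ref{le:expand} and~\ref{le:burst} we use the following
coordinates. With $\bar\Lambda=\Lambda(\bar\bv)$, replace $\bw$ by
$\bar\Lambda^{1/2}(\bw-\bar\bw)$. Multiply $\bz$ by $\bar\Lambda^{1/2}$ and
$\bg,\mm,\bs,\bm\xi$ by $\bar\Lambda^{-1/2}$. Regard $f$ and $h$ as functions of
the new $\bw$, and leave $\bv_t$ and $p_t$ unchanged. Then
\begin{equation}
 \bw_{t+1}=\bw_t-\kappa L_t^{-1}\mm_t,\qquad L_t=\bar\Lambda^{-1}\Lambda_t,\qquad
 \bv_t=(1-\eps)\bv_{t-1}+\omega\kappa^2\bar\Lambda\bs_t^2 ,
 \label{eq:local}
\end{equation}
and $L_t$ replaces $\Lambda_t$ in \eqref{eq:second} and in the formula for
$\bz_t$. Let $\bar H=H(0)$ and $\cT=\ker\bar H$, and write $\Pi$ for orthogonal
projections. Stability of $(\bar\bw,\bar\bv)$ now means $\bar H\preceq I$.

Near $0$, $\Gamma$ is a graph $\{\varphi(\bu):\bu\in\cT\}$, where
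$\varphi(\bu)-\bu$ lies in $\cT^\perp$ and is $O(\|\bu\|^2)$. Write
$\bw_t=\varphi(\bu_t)+\bx_t$ with $\bx_t\in\cT^\perp$. Then
\begin{equation}
 \nabla f(\bw_t)=\bar H\bx_t+O(\|\bw_t\|\|\bx_t\|),
 \qquad\text{and hence}\qquad \|\bx_t\|\le Cp_t .
 \label{eq:normal}
\end{equation}
For a symmetric matrix $W$, let $\bk(W)=\Pi_{\cT}\nabla\ip WH(0)$. Let
$J_t=D\varphi(\bu_t)$ and $G_t=J_t^TL_tJ_t$. We define the slow variable
\[
 \by_t=\bu_t+G_t^{-1}J_t^T\Bigl(L_t\bx_t-\frac{\kappa\beta}{1-\beta}\mm_{t-1}\Bigr).
\]

\begin{lemma}\label{le:slow}
On a $\theta$-window, $\|\bw_t\|\le C\rho$ and $\|\bv_t-\bar\bv\|\le C\theta$ for
$t_0\le t\le t_1+1$. For $t_0\le t\le t_1$,
\begin{equation}
 \by_{t+1}-\by_t=-\kappa\bigl(\eps\Pi_{\cT}\nabla h(0)
 +\tfrac12\bk(\bx_t\bx_t^T)\bigr)
 +O\bigl(\|\bu_{t+1}-\bu_t\|p_t+\rho\,\omega p_t^2\bigr).
 \label{eq:slow}
\end{equation}
\end{lemma}
\begin{proof}
We argue up to the first exit from a small fixed ball whose double lies in the
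chart. Every step has length $O(\sqrt\theta)$, so the exit point is still in the
chart. By \eqref{eq:local}, $\bv_t$ is bounded and
\[
 \|\bv_{t+1}-\bv_t\|+\|L_{t+1}-L_t\|\le C\omega p_t^2 .
\]
This gives the bound on $\bv_t$. Write $\Delta$ for the forward difference. We
have $\Delta\bw_t=J_t\Delta\bu_t+\Delta\bx_t+O(\|\Delta\bu_t\|^2)$. Multiplying
by $G_t^{-1}J_t^TL_t$ gives
\[
 \Delta\bu_t+G_t^{-1}J_t^TL_t\Delta\bx_t
 =-\kappa G_t^{-1}J_t^T\mm_t+O(\|\Delta\bu_t\|^2).
\]
The matrices in the definition of $\by_t$ are Lipschitz in $(\bu_t,L_t)$, and
$\|\Delta\bu_t\|\le Cp_t$. With \eqref{eq:g} we obtain
\[
 \Delta\by_t=-\kappa G_t^{-1}J_t^T\bg_t
 +O\bigl((\|\Delta\bu_t\|+\omega p_t^2)p_t\bigr).
\]
Expand $\nabla f$ at $\varphi(\bu_t)$. The constant term is zero, and the linear
term is annihilated by $J_t^T$ because $H(\varphi(\bu_t))J_t=0$. Since
$\sigma=o(\eps)$,
\[
 J_t^T\bg_t=\eps\Pi_{\cT}\nabla h(0)+\tfrac12\bk(\bx_t\bx_t^T)
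 +O\bigl((\|\bw_t\|+o(1))\,\omega p_t^2\bigr).
\]
Thus $\|\Delta\by_t\|\le C\omega p_t^2$, so $\|\by_t\|\le C\theta$ and
$\|\bw_t\|\le C(\|\by_t\|+p_t)\le C\rho$. For small $\theta$ no exit occurs. Now
$G_t=I+O(\rho)$ and $p_t\le C\rho$, and the last two displays give
\eqref{eq:slow}.
\end{proof}

The next lemma, in the original coordinates, is the only use of randomness.

\begin{lemma}\label{le:unstable}
Suppose that $(\bar\bw,\bar\bv)\in\Gamma\times\R^n_{\ge0}$ is not stable. There is
$\zeta>0$ such that, for every $\vartheta>0$, the following event has probability
tending to zero: for some $t\le T/\eps$ and all integers
$k\in[t,t+\vartheta/\eps]$,
\begin{equation}
 \|(\bw_k,\bv_k)-(\bar\bw,\bar\bv)\|<\zeta,\qquad \sqrt\omega\,p_k<\zeta .
 \label{eq:calm}
\end{equation}
\end{lemma}
\begin{proof}
Let $\bar\Lambda=\Lambda(\bar\bv)$. Choose a unit vector $\be$ with
$H(\bar\bw)\bar\Lambda^{-1}\be=\nu\be$ and $\nu>1$. Fix $t$, put
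$N=\lfloor\vartheta/\eps\rfloor$, and condition on all perturbations other than
$\bm\xi_t$. Consider two runs that satisfy \eqref{eq:calm} and whose values of
$\bm\xi_t$ differ by $\ell\be$. Put
\[
 \bd_k=\bigl(\bw_k-\bw_k',\ \mm_k-\mm_k',\ (\bv_k-\bv_k')/\sqrt\omega\bigr).
\]
The map $\bv\mapsto\Lambda(\bv)^{-1}$ is Lipschitz. So \eqref{eq:calm} gives
\[
 \|(\Lambda_k^{-1}-\Lambda_k'^{-1})\mm'_k\|\le C\zeta\|\bd_k\|,\qquad
 \sqrt\omega\,\|\bs_k^2-\bs_k'^2\|\le C\zeta\|\bs_k-\bs'_k\| .
\]
Subtracting the recursions, we get for $\eps\le\zeta$ and $t\le k<t+N$
\[
 \bd_{k+1}=A\bd_k+O(\zeta\|\bd_k\|),\qquad
 \bd_t=(1-\beta)\ell\bigl((0,\be,0)+O(\zeta)\bigr).
\]
Here $A$ maps $(\bx,\mm,\bq)$ to
$(\bx^+,\,\beta\mm+(1-\beta)H(\bar\bw)\bx^+,\,\bq)$, where
$\bx^+=\bx-\kappa\bar\Lambda^{-1}\mm$.

The plane spanned by $(\bar\Lambda^{-1}\be,0,0)$ and $(0,\be,0)$ is invariant
under $A$, with characteristic polynomial $\chi_\nu$. One root is less than
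$-1$, and the other has modulus less than one. The vector $(0,\be,0)$ is not an
eigenvector. It therefore has a nonzero component in the spectral subspace
$E^+$ of the eigenvalues of $A$ with modulus greater than one.

Let $E^-$ be the complementary spectral subspace. Choose $1<q_0<q_1$ and norms
such that $A$ expands by at least $q_1$ on $E^+$ and by at most $q_0$ on $E^-$.
Scale the norm on $E^-$ so that $(0,\be,0)$ is interior to the cone
$\{|\bd^-|\le|\bd^+|\}$. For small $\zeta$, the vector $\bd_t$ lies in this cone,
the recursion preserves the cone, and $|\bd_k^+|$ grows by a factor of at least
$q_0$ per step. Since $\|\bd_{t+N}\|\le C$, we conclude that $|\ell|\le Cq_0^{-N}$.

The set of values of $\bm\xi_t$ compatible with \eqref{eq:calm} lies in the unit
ball, and it meets each line parallel to $\be$ in a set of diameter at most
$Cq_0^{-N}$. Its probability is at most $Cq_0^{-N}\exp(o(1/\eps))$. A union bound
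over $t$ finishes the proof.
\end{proof}

For a quiet start at a stable point, let $\cN=\ker(I-\bar H)$, and let $\cS$ be the
orthogonal complement of $\cT\oplus\cN$. Define
\[
 \mm^\circ=\eps\Pi_{\cT}\nabla h(0),\qquad
 \bc_t=\frac{\Pi_{\cN}(\mm_t+\beta\mm_{t-1})}{1-\beta},\qquad
 W_t=4\kappa^2\omega\sum_{t_0\le k<t}\bc_k\bc_k^T .
\]

\begin{lemma}\label{le:expand}
On a $\theta$-window at a stable point there are numbers $r_t\ge\rho p_t$ with
\begin{equation}
 \sqrt\omega\,r_t\le C\rho^2,\qquad \omega\sum r_t^2\le C\rho^2\theta,\qquad
 \omega\sum r_tp_t\le C\rho\theta,
 \label{eq:r}
\end{equation}
such that for $t_0\le t\le t_1$
\begin{gather}
 \mm_t=\mm^\circ+\bc_t+O(r_t),\qquad \mm_{t-1}=\mm^\circ-\bc_t+O(r_t),\qquad
 \bs_t=2\bc_t+O(r_t),\label{eq:split}\\
 \eps\sum_{t_0\le k<t}\bz_k\bz_k^T=W_t+O(\rho\theta),\label{eq:ZW}\\
 \frac{\bw_t+\bw_{t+1}}2=-\kappa\bigl(\eps(t-t_0)\Pi_{\cT}\nabla h(0)
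 +a\,\bk(W_t)\bigr)+O(\rho^2).\label{eq:mid}
\end{gather}
\end{lemma}
\begin{proof}
By Lemma~\ref{le:slow}, $H_tL_t^{-1}=\bar H+O(\rho)$. Hence \eqref{eq:second} gives
\[
 \mm_{t+1}+\beta\mm_{t-1}=(1+\beta)(I-2\bar H)\mm_t+O(\rho p_t).
\]
On $\cS$ this recursion is exponentially stable, by \eqref{eq:chi}. On $\cN$ it reads
\[
 \Pi_{\cN}(\mm_{t+1}+\mm_t)=-\beta\,\Pi_{\cN}(\mm_t+\mm_{t-1})+O(\rho p_t).
\]
On $\cT$ we use the momentum update and \eqref{eq:normal} instead, which give
\[
 \Pi_{\cT}\mm_{t+1}-\mm^\circ=\beta(\Pi_{\cT}\mm_t-\mm^\circ)+O(\rho p_t).
\]
Let $\be_t$ collect the five vectors
\[
 \Pi_{\cS}\mm_t,\quad \Pi_{\cS}\mm_{t-1},\quad \Pi_{\cN}(\mm_t+\mm_{t-1}),\quad
 \Pi_{\cT}\mm_t-\mm^\circ,\quad \Pi_{\cT}\mm_{t-1}-\mm^\circ .
\]
For some $q<1$ we have
$\|\be_t\|\le Cq^{t-t_0}p_{t_0}+C\rho\sum_{t_0\le k<t}q^{t-k}p_k$. Set
$r_t=\|\be_t\|+\rho p_t$. Young's convolution inequality and the Cauchy--Schwarz
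inequality give \eqref{eq:r}. The identity
$\bc_t=\Pi_{\cN}\mm_t+\frac\beta{1-\beta}\Pi_{\cN}(\mm_t+\mm_{t-1})$ gives
\eqref{eq:split}. Note that $\mm^\circ$ cancels in $\bs_t$. Next,
$\alpha\bz_t=2\kappa\bc_t+O(r_t)$, so \eqref{eq:ZW} follows from \eqref{eq:r}.

By \eqref{eq:g} and \eqref{eq:split},
\begin{equation}
 \bg_t=\mm^\circ+\tfrac\kappa2\bc_t+O(r_t).
 \label{eq:gsplit}
\end{equation}
The matrix $\bar H$ is invertible on $\cT^\perp$ and fixes $\bc_t$. Thus
\eqref{eq:normal} and \eqref{eq:local} give
\[
 \bx_t=\tfrac\kappa2\bc_t+O(r_t+\eps),\qquad
 \Delta\bw_t=-\kappa\bc_t+O(r_t+\eps),\qquad \Delta\bu_t=O(r_t+\eps).
\]
Insert these in \eqref{eq:slow} and sum. We have $\sum(r_t+\eps)p_t\le C\rho\theta$
and $1/(32\omega)\to a$. So $\by_t$ equals the main term of \eqref{eq:mid} up to
$O(\rho\theta)$.

Finally $\bx_t+\frac12\Delta\bw_t=O(r_t+\eps)$ and
$\varphi(\bu_t)=\bu_t+O(\rho^2)$. Also $\by_t-\bu_t=O(r_t+\eps)$, because
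$J_t^TL_t$ and $J_t^T$ are $\Pi_{\cT}+O(\rho)$. Since $r_t+\eps\le C\rho^2$ and
$\theta\le\rho$, this proves \eqref{eq:mid}.
\end{proof}

The central step is that mass cannot accumulate in a vanishing amount of
rescaled time.

\begin{lemma}[No bursts]\label{le:burst}
Fix a quiet start at a stable point and a constant $c_0>0$. If $\theta$ is small
enough, there is no sequence of $\theta$-windows with mass at least $c_0\theta$ and
$\eps(t_1-t_0)\to0$.
\end{lemma}
\begin{proof}
Suppose that there is one. On symmetric matrices define the positive
semidefinite bilinear form
\[
 Q(W,W')=\sum_{i:\ \bar v_i\ge\lambda^2}\frac{W_{ii}W'_{ii}}{2\bar\Lambda_i}
 +\kappa a\,\ip{\bk(W)}{\bk(W')} .
\]
Apply \eqref{eq:cq} to $Z=\bar\Lambda^{-1/2}W\bar\Lambda^{-1/2}$ and use
compactness. This gives
\begin{equation}
 Q(W,W)\ge c(\tr W)^2\qquad\text{for all }W\succeq0\text{ with range in }\cN .
 \label{eq:coercive}
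\end{equation}

\emph{Response of the preconditioner and the Hessian.}
The decay of $\bv$ over the window is $o(1)$. By \eqref{eq:local},
\eqref{eq:r} and \eqref{eq:split},
$\bv_t=\bar\bv+\bar\Lambda\diag W_t+O(\rho^2)$. Since
$0\le(W_t)_{ii}\le C\theta$, we get
\[
 L_{t,i}=1+\bm1\{\bar v_i\ge\lambda^2\}\frac{(W_t)_{ii}}{2\bar\Lambda_i}+O(\rho^2).
\]
This includes the case $\bar v_i=\lambda^2$. Taylor's formula gives
$H_t=\bar H+DH(0)[\frac12(\bw_t+\bw_{t+1})]+O(\rho^2)$. By \eqref{eq:mid} the
midpoint is $-\kappa a\,\bk(W_t)+O(\rho^2)$. As $\bar H\bc_t=\bc_t$, it follows that
\begin{equation}
 \bc_t^T(L_t-H_t)\bc_t=Q(W_t,\bc_t\bc_t^T)+O(\rho^2p_t^2).
 \label{eq:response}
\end{equation}

\emph{Energy identity.}
Projecting \eqref{eq:second} onto $\cN$ gives
\[
 \bc_{t+1}+\bc_t=\kappa\,\Pi_{\cN}(L_t-H_t)L_t^{-1}\mm_t+o(1)p_t .
\]
Here $\Pi_{\cN}(L_t-H_t)=O(\rho)$ and $L_t^{-1}\mm_t=\bc_t+O(r_t+\eps)$. Together
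with \eqref{eq:response} and $r_t\ge\rho p_t$, this yields
\begin{align*}
 \|\bc_{t+1}\|^2-\|\bc_t\|^2
 &=-2\ip{\bc_t}{\bc_{t+1}+\bc_t}+\|\bc_{t+1}+\bc_t\|^2\\
 &=-2\kappa\,Q(W_t,\bc_t\bc_t^T)+O\bigl(\rho p_t(r_t+\eps)\bigr).
\end{align*}
The main term telescopes, because
\[
 Q(W_{t+1},W_{t+1})-Q(W_t,W_t)
 =8\kappa^2\omega\,Q(W_t,\bc_t\bc_t^T)+O(\rho^2\omega p_t^2).
\]
Since $\omega\eps^2\le C\eps$, we have
$\omega\sum\eps p_t\le C\sqrt{\theta\,\eps(t_1-t_0+1)}=o(1)$. Summing and using
\eqref{eq:r}, we obtain
\begin{equation}
 \omega\|\bc_t\|^2+\frac1{4\kappa}Q(W_t,W_t)\le C\rho^2\theta
 \qquad(t_0\le t\le t_1+1).
 \label{eq:burst}
\end{equation}

\emph{Contradiction.}
By \eqref{eq:split}, $p_t\le C(\|\bc_t\|+r_t+\alpha)$. Hence \eqref{eq:r} and
\eqref{eq:burst} give $\rho\le\theta+C\rho\sqrt\theta+C\rho^2$. Since
$\rho\le2\sqrt\theta$, this improves to $\rho\le2\theta$ for small $\theta$. Then
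\eqref{eq:coercive} and \eqref{eq:burst} give $\tr W_{t_1+1}\le C\theta^{3/2}$.
The same bound on $p_t$ now shows that the mass of the window is at most
\[
 C\bigl(\tr W_{t_1+1}+\rho^2\theta+\eps(t_1-t_0+1)\bigr)\le C\theta^{3/2}.
\]
This is less than $c_0\theta$ for small $\theta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:limit}]
We return to the original coordinates.

\emph{Step 1: reduction to a deterministic sequence.}
Cover the points of $\Gamma\times\R^n_{\ge0}$ that are not stable by countably many
of the balls in Lemma~\ref{le:unstable}, and let $\vartheta$ range over the positive
rationals. By a diagonal choice and the Borel--Cantelli lemma, every sequence
$\eps\to0$ has a subsequence along which, almost surely, each of these countably
many events occurs only finitely often. Fix such an outcome. It suffices to show
that every further subsequence has a subsequence converging uniformly to a
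solution on $[0,T]$. We extract subsequences freely.

By \eqref{eq:normal}, $K$ has a compact neighborhood $U$ in $\R^n$ in which all
critical points of $f$ lie on $\Gamma$. Let $M$ be a constant to be chosen in
Step~5. Let $t_*$ be the first $t$ such that $\bw_t\notin U$, or $[1,t]$ has mass
greater than $M$, or $t>T/\eps$. Before $t_*$, the variables $\bw_t,\mm_t,\bv_t$
are bounded. We may assume that $\eps t_*\to\tau_*$ and that the measures
\[
 \sum_{t<t_*}\omega p_t^2\,\delta_{\eps t},\qquad
 \sum_{t<t_*}\eps\,\bz_t\bz_t^T\,\delta_{\eps t}
\]
converge weakly to $\mu$ and $\cZ$, where $\delta_{\eps t}$ is a point mass. On
$[0,\tau_*]$, the measure $\mu$ dominates Lebesgue measure, and
$0\preceq\cZ\preceq C\mu I$.

\emph{Step 2: stability away from atoms.}
Let $0<\tau<\tau_*$ with $\mu(\{\tau\})=0$, and let $t_0=\lfloor\tau/\eps\rfloor$.
Then $\omega p_{t_0}^2\to0$, so $\nabla f(\bw_{t_0})\to0$. Every limit point of
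$(\bw_{t_0},\bv_{t_0})$ therefore gives a quiet start. Suppose that such a point is
not stable. It lies in one of the chosen open balls. For any $\theta>0$ there is a
rational $\vartheta>0$ with $\tau+\vartheta<\tau_*$ and
$\mu([\tau,\tau+\vartheta])<\theta$. For small $\theta$, Lemma~\ref{le:slow} shows
that \eqref{eq:calm} holds for that ball throughout $[t_0,t_0+\vartheta/\eps]$, for
infinitely many $\eps$. This was excluded in Step~1.

\emph{Step 3: there are no atoms.}
Suppose that $\mu(\{\tau\})>0$ for some $\tau\in[0,\tau_*]$. We claim that there is a
quiet start $t_0$ at a stable point such that $\eps t_0\to\tau$ and the mass of
$[1,t_0]$ tends to $\mu([0,\tau))$. If $\tau=0$, take $t_0=1$ and use assumption~5.
If $\tau>0$, apply Step~2 to non-atoms increasing to $\tau$ and diagonalize. The
limit is stable because stability is a closed condition.

For $\theta<\mu(\{\tau\})$, let $t_1$ be maximal such that $[t_0,t_1]$ has mass at
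most $\theta$. Then $t_1+1<t_*$ and $\eps(t_1-t_0)\to0$. Since
$p_{t_1+1}\le Cp_{t_1}$, the mass of this window is at least $\theta/(1+C^2)$. For
small $\theta$ this contradicts Lemma~\ref{le:burst}.

Consequently $\max_{t<t_*}\omega p_t^2\to0$, and intervals of $o(1/\eps)$ steps
before $t_*$ have mass $o(1)$. By Lemma~\ref{le:slow} the rescaled paths are
asymptotically equicontinuous. A subsequence converges uniformly to a continuous
curve $(\bw,\bv)$ on $[0,\tau_*]$. Every point of this curve is stable, by Step~2,
assumption~5 and continuity.

\emph{Step 4: the limit is a solution.}
The identity $\bv_t-\bv_{t-1}=-\eps\bv_{t-1}+\eps\Lambda_t^2\bz_t^2$ gives
\begin{equation}
 d\bv=-\bv\,d\tau+\Lambda^2\diag(d\cZ).
 \label{eq:lim-v}
\end{equation}
Fix $\tau<\tau_*$ and a short interval $E=[\tau,\tau']$. Apply
Lemma~\ref{le:expand} with $\theta=2\mu(E)$. Now $\rho=\theta+o(1)$. Undoing the
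change of coordinates turns $\Pi_{\cT}$ into $P$. With all coefficients evaluated at
$\tau$, we get, as $\tau'\downarrow\tau$,
\begin{align}
 \bw(\tau')-\bw(\tau)&=-\kappa P\bigl(|E|\nabla h+a\nabla\ip{\cZ(E)}H\bigr)
 +O(\mu(E)^2),\label{eq:lim-w}\\
 (\Lambda-H)\cZ(E)&=O(\mu(E)^2),\label{eq:lim-c}\\
 \mu(E)&\le C_1\bigl(|E|+\tr\cZ(E)\bigr)+O(\mu(E)^2).\label{eq:lim-m}
\end{align}
The first line follows from \eqref{eq:ZW} and \eqref{eq:mid}. The second follows
from \eqref{eq:ZW}, since $W_t$ has range in $\cN$. For the third, \eqref{eq:split}
gives
\[
 p_t\le\|\bs_t\|+2\eps\|\Lambda P\nabla h\|+\alpha+O(r_t),
\]
and we use $\bs_t=\alpha\Lambda_t\bz_t/\kappa$, $\eps=O(\alpha)$ and \eqref{eq:r}. The
constants in the $O(\cdot)$ terms may depend on $\tau$. The constant $C_1$ depends
only on the fixed data and on a compact set containing the limit curve.

Parametrize the curve by $\Theta(\tau)=\mu([0,\tau])$, which is continuous and
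strictly increasing. The functions $\tau$, $\cZ([0,\tau])$ and $\bv$ are Lipschitz
in $\Theta$. So is $\bw$: it is continuous, and by \eqref{eq:lim-w} its right Dini
derivatives are uniformly bounded. Let $j=d\tau/d\mu$ and $Z=d\cZ/d\mu$. Divide
\eqref{eq:lim-w}--\eqref{eq:lim-m} by $\mu(E)$ and let $\tau'\downarrow\tau$.
Together with \eqref{eq:lim-v}, this shows that for almost every $\Theta$ the
relations \eqref{eq:homog} and \eqref{eq:flow-c} hold and $1\le C_1(j+\tr Z)$.

Lemma~\ref{le:mult} gives $\|Z\|\le Cj$. Hence $j\ge1/C_2$, where $C_2$ depends on
the same quantities as $C_1$. Thus $\mu$ has a Lebesgue density at most $C_2$. The
curve is Lipschitz in $\tau$ and solves \eqref{eq:flow} with multiplier $Z/j$.

\emph{Step 5: the run is not stopped early.}
The limit is a solution, so $\bw$ stays in $K$. By Lemma~\ref{le:D}, $\bv$ is bounded
in terms of $K$ and $\bv^\circ$. Therefore $C_2$ can be taken independent of $M$, and
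we may fix $M=C_2T+1$ in advance. Since $p_{t_*}\le Cp_{t_*-1}$ and
$\omega p_{t_*-1}^2\to0$, the mass of $[1,t_*]$ is at most $C_2T+o(1)$. Also
$\bw_{t_*}\to\bw(\tau_*)\in K$. For small $\eps$ the first two stopping conditions are
thus impossible, and $t_*>T/\eps$.
\end{proof}

\section{Proof of Theorem~\ref{th:flow}}\label{ap:flow}

\begin{proof}
Since $P\Lambda P=P$, equation \eqref{eq:flow-w} gives
$\frac1\kappa\dot\bw^T\Lambda\dot\bw=-\frac d{d\tau}h(\bw)-a\ip Z{\dot H}$. By
\eqref{eq:tangent},
\begin{equation}
 \ip Z{\dot H}=\ip Z{\dot\Lambda}=\tr\dot\Lambda+2\sum_i\dot\Lambda_i^2/\Lambda_i .
 \label{eq:trace}
\end{equation}
These two identities prove \eqref{eq:energy}.

(i) By Lemmas~\ref{le:D} and~\ref{le:mult}, $\bv$ and $Z$ are bounded, so the solution
is globally Lipschitz. By \eqref{eq:energy}, $\int_0^\infty\|\dot\bw\|^2<\infty$. Take
any $\tau_k\to\infty$. Along a subsequence the shifts of $(\bw,\bv)$ by $\tau_k$
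converge locally uniformly on $\R$, and those of $Z$ converge weak-$*$. The system is
linear in $Z$, so the limit is a bounded solution on $\R$. Its $\bw$-component is a
constant $\bw_\infty$.

Apply Lemma~\ref{le:D} to the limit with $\Lambda'=\Lambda^\star(H(\bw_\infty))$. This
gives $\dot D\le-(\tr\Lambda-R(H))\le0$. As $D$ is bounded, $\tr\Lambda\to R(H)$ along
some sequence of times tending to $-\infty$. Along it, $\Lambda\to\Lambda'$ by
Lemma~\ref{le:sdp}, and hence $D\to0$. A nonnegative nonincreasing function with this
property is zero. So $\Lambda=\Lambda'$ at all times. The map $\Lambda^\star$ is
continuous, since $R$ is continuous and the minimizer is unique. This proves the first
assertion.

Now let $\bar Z$ be a limit point of the averages of the limiting $Z$ over $[0,s]$ as
$s\to\infty$. Then $\bar Z\succeq0$ and $(\Lambda'-H)\bar Z=0$. By \eqref{eq:flow-v},
$\bar Z_{ii}$ is a limit of averages of $v_i/(\Lambda_i')^2$. It is at most one, and it
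equals one if $\Lambda_i'>\lambda$. Thus $\bar Z$ is a maximizer by \eqref{eq:kkt}.
Averaging \eqref{eq:flow-w} gives $\nabla_\Gamma(h+a\ip{\bar Z}H)=0$ at $\bw_\infty$.

(ii) By \eqref{eq:trace}, $\tr\Lambda$ is nonincreasing. Lemma~\ref{le:D} with
$\Lambda'=\Lambda^\star(H)$ gives $\tau(\tr\Lambda-R(H))\le D(\bv(0))$.

(iii) On the interval in question, both solutions have the same fixed set of indices
with $v_i>\lambda^2$. Let $\bq$ consist of local coordinates on $\Gamma$, with Jacobian
$J$, and of the entries $\Lambda_i$ for those indices. Put $S(\bq)=\Lambda-H$. The flow
takes the form
\[
 \mathcal M(\bq)\dot\bq=-\nabla\bigl(h/a+\tr\Lambda\bigr)+\nabla\ip Z{S(\bq)} ,
\]
where $\mathcal M$ is block diagonal with the smooth positive definite blocks
$J^T\Lambda J/(\kappa a)$ and $2/\Lambda_i$. Let $\bd=\bq_1-\bq_2$ be the difference of
the two solutions. By \eqref{eq:flow-c} and the boundedness of $Z_1$,
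\[
 \bd^T\nabla\ip{Z_1}{S(\bq_1)}\le\ip{Z_1}{S(\bq_1)-S(\bq_2)}+C\|\bd\|^2\le C\|\bd\|^2 ,
\]
and the same holds with the solutions exchanged. Both velocities are bounded, so
$\frac d{d\tau}\bd^T\mathcal M(\bq_1)\bd\le C\|\bd\|^2$. Gr\"onwall's inequality,
applied in successive charts, gives $\bd=0$.
\end{proof}

\section{Proof of Corollaries~\ref{co:gd} and~\ref{co:adam}}\label{ap:cor}

\begin{proof}[Proof of Corollary~\ref{co:gd}]
By Lemma~\ref{le:sdp}, for almost every $\eta$ assumption~3 holds with
$\lambda=\kappa/\eta$ and every $a>0$. Fix $T$, and consider \eqref{eq:flow} with
$\bv^\circ=0$. While all $v_i<\lambda^2$, the curve $\bw$ solves \eqref{eq:gdflow} with
$\Sigma=2aZ$. Conversely, a solution of \eqref{eq:gdflow} determines $\bv$ through
\eqref{eq:flow-v}, and solves \eqref{eq:flow} for as long as all $v_i<\lambda^2$.

During that time \eqref{eq:energy} gives $\|\dot\bw\|\le\eta\sup_\Gamma\|\nabla h\|$. So
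$\bw$ stays in a compact set independent of $a$, and
$a\|\nabla_\Gamma\ip ZH\|\le2\sup_\Gamma\|\nabla h\|$. Assumption~3 and compactness give
$a\|Z\|\le C$ with $C$ independent of $a$. Choose $a\ge2C$. Then \eqref{eq:flow-v} keeps
$v_i\le\lambda^2/2$, so every solution stays on the floor up to time $T$. By
Theorem~\ref{th:flow}(iii), $\bw$ is unique.

Run AGD with $\alpha^2=32a\eps$, $\delta=\alpha/\eta$, $\bb_0=0$ and the same
perturbations. By Theorem~\ref{th:limit}, with probability tending to one it never
leaves the floor. On that event it coincides with the iteration in the corollary.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{co:adam}]
The method is \eqref{eq:agd} with $\bs_t=4\bg_t/\kappa$. Appendix~\ref{ap:limit} uses
two facts about $\bs_t$. The first is that it is a fixed linear combination of $\mm_t$
and $\mm_{t-1}$, which holds here by \eqref{eq:g}. The second is
$\bs_t=2\bc_t+O(r_t)$. This follows from \eqref{eq:gsplit}, because
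$\mm^\circ=O(\eps)=o(\alpha)$ and $r_t\ge\theta\alpha$.
\end{proof}

\section{Proof of Theorem~\ref{th:sharp}}\label{ap:sharp}

\begin{proof}
Here $\kappa=2$, $m_t=w_t+\xi_t$ for $t\ge1$, and
\[
 w_{t+1}=\Bigl(1-\frac2{\Lambda_t}\Bigr)w_t-\frac2{\Lambda_t}\xi_t,\qquad
 0\le v_t-4(1-\eps)^t\le4\omega\sum_{k\le t}s_k^2 .
\]
Let $c'=\min(c,\frac12\log2)$ and $\vartheta=c'/8$. Suppose that the middle expression
exceeds $\sqrt\eps$ for the first time at some $t_*\le(\log4+\vartheta)/\eps$. Before
$t_*$ we have $2/\Lambda_t=e^{\eps t/2}+o(1)$. So $|1-2/\Lambda_t|$ is at most $1/2$ for
$\eps t\le1/2$, and at most $2e^{\vartheta/2}-1+o(1)\le e^{2\vartheta}$ throughout.

For $t\le t_*$ it follows that $|w_t|\le C\alpha2^{-t}+Ce^{-c/\eps}$ when
$\eps t\le1/2$. Afterwards, since $t\le2/\eps$, we have
$|w_t|\le C\eps^{-1}e^{(4\vartheta-c')/\eps}$, which is exponentially small. As
$\omega\alpha^2=\eps$ and $\omega=O(1/\eps)$, we obtain
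$\omega\sum_{k\le t_*}s_k^2=O(\eps)$. This contradicts the definition of $t_*$ for small
$\eps$.
\end{proof}

\end{document}
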